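\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Counterfactual martingale posterior densities converge uniformly, with all derivatives, at the sharp rate for every bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Counterfactual densities are reported for their shape, and weak convergence of a sampling algorithm says little about shape. \citet{steiner} construct a martingale posterior for counterfactual distributions from a Gaussian copula regression. They prove weak convergence at each fixed treatment level, assuming bounded outcome and copula densities. We remove both assumptions, the second of which the Gaussian copula does not satisfy. For every choice of bandwidths, we show that the counterfactual density produced by their algorithm has an infinitely differentiable limit. The density and all its derivatives converge uniformly over all outcome values and all treatment levels, and the error after imputing a population of size $N$ has exact order $N^{-1/2}$. The proof rests on a drift inequality for the unbounded Gaussian copula. We also determine how far weak convergence extends to other predictive rules. When the resampling of treatments and covariates ignores the imputed outcomes, it holds for every martingale outcome rule if and only if the covariate distributions converge setwise almost surely. The uniform convergence carries over to complier densities in instrumental variable designs.
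\end{abstract}

\section{Introduction}

A treatment can split a population into two modes, or thicken a tail, while leaving the mean unchanged. Detecting such effects calls for inference on the counterfactual density. \citet{steiner} provide it through the martingale posterior of \citet{fong}. They impute a population of size $N$ with a recursive Gaussian copula regression and average the final conditional density over the imputed covariates. Their main theorem states that, at each treatment level, the resulting distribution converges weakly almost surely as $N \to \infty$.

This guarantee is limited in two ways. First, it assumes uniform bounds on the predictive outcome densities and on the copula density, and the Gaussian copula density is unbounded for every positive correlation. Second, weak convergence does not imply convergence of density values, modes or even means. It also gives no rate, and its exceptional set may depend on the treatment level. The pointwise credible bands and average effects computed in applications therefore need a stronger result.

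Earlier work on the copula recursion of \citet{hahn} concerns weak or total variation convergence. Weak convergence follows from \citet{berti04}. Total variation convergence is tied to absolute continuity of the limit by \citet{berti13}, and \citet{bc25,bc26} extend both results to almost conditionally identically distributed sequences. \citet[Theorem 5]{fong} obtain total variation convergence for the Gaussian copula without covariates when the correlation is below $1/\sqrt{3}$. \citet{garelli} obtain it for summable step sizes or bounded copula densities, and \citet{rooijakkers}, who point out the unboundedness of the Gaussian copula, obtain it for a multivariate Frank copula update.

In regression, \citet{fortini} prove weak convergence at all covariate values simultaneously under conditions that include equicontinuity. Closest to our aims are \citet{liu}, who build on the function-valued martingales of \citet{fongyiu}. They project the copula update onto a location-scale family at every step and prove that its mean and variance functions converge in Sobolev norms on a compact covariate space. We know of no result on uniform convergence, boundedness or smoothness of the densities for the Gaussian copula recursion itself, at any correlation.

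We prove such a result for all correlations (Theorem~\ref{thm:main}). The counterfactual density converges with all derivatives, uniformly in the outcome and the treatment, and we give matching upper and lower bounds of order $N^{-1/2}$. Passing from moments of derivatives to uniform bounds by Sobolev embedding is a classical device for stochastic flows \citep{kunita}, and \citet{fongyiu} and \citet{liu} use Sobolev spaces in a similar way. The new step is the inequality that supplies those moments although the copula is unbounded (Lemma~\ref{lem:drift}). We complement this with a necessary and sufficient condition on the covariate rule for weak convergence under arbitrary martingale outcome rules (Theorem~\ref{thm:general}).

\section{Preliminaries}

\subsection{Setting and notation}

Let $Y \in \R$ be the outcome, $X \in \R$ the treatment and $W \in \R^{d-1}$ the covariates, and write $T = (X,W)$ and $t = (x,w)$. The $n \geq 1$ observations are fixed, so all probabilities refer to the imputation. We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and put $m(u) = \min(u,1-u)$. For a smooth function $g(y,t)$, an integer $k \geq 0$ and an open set $\cT \subseteq \R^d$, let
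\[
\|g\|_{k,\cT} = \max_{|\gamma| \leq k}\ \sup_{y \in \R,\, t \in \cT} (1+|y|)^k\, |\partial^\gamma g(y,t)|,
\]
where the multi-index $\gamma$ covers both $y$ and $t$. For a function of $(y,x)$, the norm $\|g\|_k$ is defined in the same way with the supremum over all of $\R^2$. The symbols $C$ and $\kappa$ denote positive, finite, non-random constants that may change from line to line. They never depend on the step $i$ or on $N$.

\subsection{Martingale posterior distributions}

Let $\cF_i$ be generated by the imputed pairs $(Y_j,T_j)$, $n < j \leq i$. At step $i > n$, a \emph{design rule} draws $T_i$ from a distribution that may depend on the past in any measurable way. The design is \emph{bounded} if $|T_i| \leq C$ for all $i$. We set $\cG_i = \cF_{i-1} \vee \sigma(T_i)$. Next, $Y_i$ is drawn from the current conditional distribution function $P_{i-1}(\cdot \mid T_i)$, and an \emph{outcome rule} produces $P_i(y \mid t)$, jointly measurable in the history and in $(y,t)$. We call it a \emph{martingale outcome rule} if, for every history and every $(y,t)$, integrating $P_i(y \mid t)$ over the draw of $(Y_i,T_i)$ returns $P_{i-1}(y \mid t)$.

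Let $Q_i$ be an $\cF_i$-measurable probability measure on the covariate space. It is usually the predictive distribution of $W_{i+1}$, but we do not require this. The interventional distribution function at step $i$, and its density when $p_i = \partial_y P_i$ exists, are
\begin{equation} \label{eq:gformula}
F_i(y,x) = \int P_i(y \mid x,w)\, Q_i(\dd w), \qquad f_i(y,x) = \int p_i(y \mid x,w)\, Q_i(\dd w).
\end{equation}
These are the quantities $P_i(y(x))$ and $p_i(y(x))$ of \citet{steiner}, whose algorithm returns independent copies of $f_N$. Consistency, unconfoundedness and overlap give \eqref{eq:gformula} its causal meaning, but play no part in its convergence.

\subsection{Predictive rules}

\subsubsection{The Bayesian bootstrap}

Under the Bayesian bootstrap \citep{rubin}, $Q_n$ is the empirical covariate distribution, $W_i$ has conditional law $Q_{i-1}$ given $\cF_{i-1}$, and $Q_i = (1-1/i)Q_{i-1} + \delta_{W_i}/i$. The design is then bounded whenever the imputed treatments are. This includes both options used by \citet{steiner}: resampling $X$ together with $W$, and drawing a binary $X$ from a recursively updated logistic model.

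\subsubsection{Recursive copula updates}

For a bandwidth $\rho \in (0,1)$ and $u,v \in (0,1)$, put $s = \sqrt{1-\rho^2}$, $z = \Phi^{-1}(u)$ and $\xi = \Phi^{-1}(v)$. The conditional Gaussian copula is $H_\rho(u,v) = \Phi((z-\rho\xi)/s)$, and its derivative in $u$ is the copula density
\begin{equation} \label{eq:copula}
c_\rho(u,v) = \frac1s \exp\left\{\frac{z^2}{2} - \frac{(z-\rho\xi)^2}{2s^2}\right\} = \frac1s \exp\left\{\frac{\xi^2}{2} - \frac{(\xi-\rho z)^2}{2s^2}\right\}.
\end{equation}
On the diagonal, $c_\rho(u,u) = s^{-1}\exp\{\rho z^2/(1+\rho)\}$ is unbounded. Given further bandwidths $\rho_1,\dots,\rho_d \in (0,1)$, define
\[
K(t,t') = \prod_{j=1}^d c_{\rho_j}(\Phi(t_j),\Phi(t'_j)), \qquad a_i(t) = \frac{\alpha_i K(t,T_i)}{1-\alpha_i+\alpha_i K(t,T_i)}, \qquad \alpha_i = \frac{2-1/i}{i+1}.
\]
The copula regression of \citet{fong} is the outcome rule
\begin{equation} \label{eq:update}
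P_i(y \mid t) = \{1-a_i(t)\} P_{i-1}(y \mid t) + a_i(t) H_\rho\big(P_{i-1}(y \mid t), V_i\big), \qquad V_i = P_{i-1}(Y_i \mid T_i).
\end{equation}
For $i > n$, the variable $V_i$ is uniform and independent of $\cG_i$. We place one condition on the fit from which the imputation starts.

\begin{assumption}[Regular initial fit] \label{ass:fit}
The function $P_n$ is infinitely differentiable on $\R^{1+d}$, with $p_n > 0$ and $P_n(-y \mid t) + 1 - P_n(y \mid t) \leq Ce^{-y}$ for all $y \geq 0$ and all $t$. For every $\gamma \neq 0$ and $\varepsilon \in (0,1)$, it satisfies $|\partial^\gamma P_n| \leq C_{\gamma,\varepsilon}\, m(P_n)^{1-\varepsilon}$ on $\R^{1+d}$.
\end{assumption}

The default fit starts from $P_0(y \mid t) = \Phi(y)$, applies \eqref{eq:update} to the observed data and averages over finitely many orderings. It satisfies Assumption~\ref{ass:fit} for every dataset and all bandwidths (Lemma~\ref{lem:fit}).

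\section{Convergence of martingale posterior counterfactual densities}

Each update multiplies $p_{i-1}(y \mid t)$ by a factor that can be arbitrarily large when $P_{i-1}(y \mid t)$ is near zero or one. Uniform convergence requires that these factors never build up into spikes, anywhere in the tails and at any treatment level. Our main result shows that they do not. It is proved in Appendix~\ref{app:main}.

\begin{theorem}[Uniform convergence of the interventional density] \label{thm:main}
Let the outcome rule be \eqref{eq:update}, with arbitrary $\rho,\rho_1,\dots,\rho_d \in (0,1)$, started from the default fit or any other fit satisfying Assumption~\ref{ass:fit}.
\begin{enumerate}
\item[(a)] For every design rule there is a random conditional distribution function $P_\infty(y \mid t)$, almost surely infinitely differentiable on $\R^{1+d}$, such that
\begin{equation} \label{eq:condrate}
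\Big(\E \sup_{i \geq N} \|P_i - P_\infty\|_{k,\cT}^q\Big)^{1/q} \leq \frac{C}{\sqrt N}, \qquad N \geq n,
\end{equation}
for every $k \geq 0$, $q \geq 1$ and bounded open cube $\cT$, with $C$ depending on these. If the design is bounded, this also holds for $\cT = \R^d$.

\item[(b)] Suppose that $Q_i$ converges weakly almost surely to a random probability measure $Q_\infty$, and define $f_\infty$ by \eqref{eq:gformula}. Then, almost surely, for every $b < \infty$,
\[
\sup_{|x| \leq b} \int |f_i(y,x) - f_\infty(y,x)|\, \dd y \longrightarrow 0.
\]

\item[(c)] Suppose that $Q_i$ follows the Bayesian bootstrap and the design is bounded. Then $f_i(y,x)$ is a martingale for every $(y,x)$, the limit $f_\infty$ is almost surely infinitely differentiable on $\R^2$, and for every $k \geq 0$ and $q \geq 1$,
\begin{equation} \label{eq:rate}
\Big(\E \sup_{i \geq N} \|f_i - f_\infty\|_{k}^q\Big)^{1/q} \leq \frac{C}{\sqrt N}, \qquad N \geq n.
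\end{equation}
The rate is attained at every point: for each bounded subset of $\R^2$ there is $\kappa > 0$ such that, for all $(y,x)$ in that set,
\begin{equation} \label{eq:lower}
\E |f_N(y,x) - f_\infty(y,x)| \geq \frac{\kappa}{\sqrt N}, \qquad N \geq n.
\end{equation}
\end{enumerate}
\end{theorem}

Part (c) covers the default algorithm of \citet{steiner} with no condition left to check. The supremum in \eqref{eq:rate} decreases with $N$, so $\|f_N - f_\infty\|_k \to 0$ almost surely, with one exceptional set for all treatment levels. Their proof bounds a covariance between the outcome and covariate increments. Part (c) shows that this covariance is zero, and hence that the posterior mean of $f_\infty$ is exactly the fitted density $f_n$. Part (b) admits every martingale covariate rule, since these converge weakly \citep{berti04}, even if the limit $Q_\infty$ is singular.

\subsection{General predictive rules}

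Theorem~\ref{thm:main} uses the form of the copula update. If we know only that the outcome rule is a martingale, more must be asked of the covariates. We say that $(Q_i)$ \emph{converges setwise almost surely} if, outside a single null set, $Q_i(A)$ converges for every Borel set $A$. The next result, proved in Appendix~\ref{app:general}, shows that this is exactly what is needed.

\begin{theorem}[Exact condition for weak convergence] \label{thm:general}
\leavevmode
\begin{enumerate}
\item[(a)] Under any martingale outcome rule, if $(Q_i)$ converges setwise almost surely, then for every $x$ the sequence $F_i(\cdot,x)$ converges weakly almost surely to a random distribution function.
\item[(b)] Suppose that neither the design rule nor $(Q_i)$ depends on the imputed outcomes, and that almost sure setwise convergence fails. Then there is a martingale outcome rule of the form
\begin{equation} \label{eq:mixture}
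p_i(y \mid x,w) = g_i(w)\phi(y-1) + \{1-g_i(w)\}\phi(y), \qquad 0 \leq g_i \leq 1,
\end{equation}
under which, with positive probability, $F_i(\cdot,x)$ has no weak limit for any $x$.
\end{enumerate}
\end{theorem}

Part (a) gives the conclusion of \citet[Theorem 1]{steiner} without densities, bounds or conditions on the increments, and $(Q_i)$ need not be a martingale. Its hypothesis holds whenever $Q_i$ converges in total variation. Examples are the Bayesian bootstrap and, by Scheff\'e's lemma, any parametric rule whose parameter converges to a point at which the density is continuous in the parameter. The densities in \eqref{eq:mixture} are bounded by $\phi(0)$, so a bound on the outcome density cannot replace setwise convergence.

\subsection{Practical considerations}

The following consequences hold in the setting of Theorem~\ref{thm:main}(c).

\paragraph{Sequence length.} Integrating \eqref{eq:lower} over an interval and taking $k = 2$ in \eqref{eq:rate} shows that the expected $L_1$ distance between $f_N(\cdot,x)$ and its limit has exact order $N^{-1/2}$. Uniform accuracy for the density and its derivatives therefore costs only a constant factor more than $L_1$ accuracy. Since $q$ is arbitrary, the Markov inequality and the Borel--Cantelli lemma also give $\|f_N - f_\infty\|_k = o(N^{-1/2+\varepsilon})$ almost surely for every $\varepsilon > 0$.

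\paragraph{Bounded densities.} By \eqref{eq:condrate} and Assumption~\ref{ass:fit}, the random variable $\sup_{i \geq n} \sup_{y,t} p_i(y \mid t)$ has finite moments of all orders. The boundedness of the outcome densities, assumed by \citet{steiner}, thus becomes a conclusion once the bound is allowed to be random.

\paragraph{Moments and modes.} The polynomial weight in $\|\cdot\|_k$ controls every counterfactual moment. In particular, the dose--response curve $x \mapsto \int y f_N(y,x)\,\dd y$ and its derivatives converge uniformly at rate $N^{-1/2}$. Convergence of two derivatives in $y$ controls modes. On a compact interval where the critical points of $f_\infty(\cdot,x)$ are interior and non-degenerate, $f_N(\cdot,x)$ eventually has the same number of modes as its limit.

\subsection{Conditional counterfactual distributions}

Theorem~\ref{thm:main}(a) applies directly to counterfactual densities at fixed covariate values. For distributions among the treated, take $Q_i$ to be the empirical distribution of the covariates of the treated units among the first $i$. If $(X,W)$ is resampled by the Bayesian bootstrap and at least one treated unit was observed, the frequencies of the finitely many observed pairs converge to positive Dirichlet weights \citep{blackwell}. Hence $Q_i$ converges in total variation, and Theorems~\ref{thm:main}(b) and~\ref{thm:general}(a) both apply.

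\subsection{Illustration of non-convergence}

The failure in Theorem~\ref{thm:general}(b) can occur when both rules are martingales. Let $W$ be scalar and draw treatments by independent coin tosses. Start with $I_n = [0,1)$, let $Q_i$ be uniform on $I_i$, draw $W_i \sim Q_{i-1}$, and let $I_i$ be the half of $I_{i-1}$ containing $W_i$. The densities of the $Q_i$ form a martingale. In \eqref{eq:mixture}, set
\[
\big(g_i \text{ on } I_i,\ \ g_i \text{ on } I_{i-1}\setminus I_i\big) = \begin{cases} (1/3,\ 1), & i \text{ even},\\ (2/3,\ 0), & i \text{ odd},\end{cases}
\]
and $g_i = g_{i-1}$ outside $I_{i-1}$. The initial function $g_n$ follows the same prescription on $I_n$ and vanishes elsewhere. Each half is retained with probability $1/2$, and the two values at step $i$ average to the value of $g_{i-1}$ on $I_{i-1}$. So this is a martingale outcome rule with uniformly bounded densities. Nevertheless, the mean of $F_i(\cdot,x)$ alternates between $1/3$ and $2/3$ on every path.

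\section{Extension to instrumental variables}

Consider a binary treatment $X$ and a binary instrument $Z$. Put $T = (X,Z)$, resample $T$ by the Bayesian bootstrap, and use \eqref{eq:update} for the outcome. Let $e_i(j)$ be the fraction treated among those of the first $i$ units with $Z = j$. The identification formula of \citet{imbens} gives the complier sequences
\begin{align*}
f_i^{CP}(y,1) &= \frac{e_i(1)\, p_i(y \mid 1,1) - e_i(0)\, p_i(y \mid 1,0)}{e_i(1)-e_i(0)}, \\
f_i^{CP}(y,0) &= \frac{\{1-e_i(0)\}\, p_i(y \mid 0,0) - \{1-e_i(1)\}\, p_i(y \mid 0,1)}{e_i(1)-e_i(0)}.
\end{align*}
The proof of \citet[Theorem 2]{steiner} uses bounded densities and a fixed positive lower bound on the denominator along the whole sequence. The following consequence of Theorem~\ref{thm:main}, proved in Appendix~\ref{app:iv}, needs neither.

\begin{corollary}[Uniform convergence of the complier density] \label{cor:iv}
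Suppose that Assumption~\ref{ass:fit} holds, both instrument values were observed, and $e_n(1) \neq e_n(0)$. Almost surely, $f_N^{CP}$ is defined for all large $N$, and there is a function $f_\infty^{CP}$, smooth in $y$, such that for $x \in \{0,1\}$ and all integers $k,l \geq 0$,
\[
\sup_y\, (1+|y|)^k\, \big|\partial_y^l \{f_N^{CP}(y,x) - f_\infty^{CP}(y,x)\}\big| \longrightarrow 0.
\]
The left-hand side is $O_P(N^{-1/2})$.
\end{corollary}

The limit integrates to one. Since the formula involves a difference of densities, we make no claim that it is non-negative.

\section{Conclusion}

The Gaussian copula martingale posterior for a counterfactual density is concentrated on smooth functions for every choice of bandwidths. Predictive resampling approaches its limit uniformly in the outcome and the treatment, at a rate that cannot be improved. For general martingale outcome rules, setwise convergence of the covariate distributions is the exact condition that guarantees a limit.

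These results describe the algorithm for fixed data and do not address frequentist coverage. Two further questions remain open here. Our constants are not explicit in the bandwidths or the dimension. Our argument also needs $\sum_i \alpha_i^{1+\delta} < \infty$ for arbitrarily small $\delta > 0$, so it does not cover step sizes such as $i^{-0.9}$.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}} \label{app:main}

\paragraph{Setup.} Throughout, $\cT$ is a bounded open cube, or $\R^d$ if the design is bounded. We use two standard inequalities. If $(S_i)$ is a martingale and $q \geq 2$, the Burkholder--Davis--Gundy inequality \citep{burkholder} and Minkowski's inequality give
\begin{equation} \label{eq:bdg}
\E \sup_{i \geq N} |S_i - S_N|^q \leq C \Big\{\sum_{i > N} \big(\E|S_i - S_{i-1}|^q\big)^{2/q}\Big\}^{q/2}.
\end{equation}
If $g$ is smooth and $q > d+1$, Sobolev embedding \citep[Theorem 4.12]{adams} gives
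\begin{equation} \label{eq:sobolev}
\sup_{\R \times \cT} |g|^q \leq C \int_{\R \times \cT} \big(|g|^q + |\nabla g|^q\big).
\end{equation}

The inverse Mills ratio $\lambda = \phi/\Phi$ is decreasing, with $\lambda(0) > 1/2$. With $z^- = \max(-z,0)$, the usual bounds \citep{birnbaum} imply
\begin{equation} \label{eq:mills}
z^- \leq \lambda(z) \leq z^- + 1 \quad (z \in \R), \qquad \lambda(z) \geq (1+|z|)/3 \quad (z \leq 0).
\end{equation}
For $z = \Phi^{-1}(u)$ it follows that $m(u)/3 \leq \phi(z) \leq (1+|z|)m(u)$. In particular, $1/m(u) \leq Ce^{z^2}$, and $1+|z| \leq C_\varepsilon m(u)^{-\varepsilon}$ for every $\varepsilon > 0$.

Abbreviate $H = H_\rho(u,v)$ and $c = c_\rho(u,v)$, and define
\[
G = H-u, \qquad R = \begin{cases} H/u, & u \leq 1/2,\\ (1-H)/(1-u), & u > 1/2,\end{cases} \qquad M = 1+c+R, \qquad J = 1+|\xi|.
\]
Expectations of these quantities are taken at fixed $u$, with $v$ replaced by a uniform variable $V$. We have $\E c = \E R = 1$, so $\E M = 3$. Also $M \leq C/m(u)$ by \eqref{eq:copula}. Hence, for $p \geq 1$, $j \geq 0$ and $\varepsilon > 0$,
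\begin{equation} \label{eq:moments}
\E M^p \leq C m(u)^{1-p}, \qquad \E[J^j M^p] \leq C m(u)^{1-p-\varepsilon}.
\end{equation}
The second bound follows from the first by H\"older's inequality, as $J$ has all moments.

Since $\partial_u = \phi(z)^{-1}\partial_z$ and $\partial_z \log c$ is linear in $(z,\xi)$, induction shows that for $k \geq 1$ the derivative $\partial_u^k H$ equals $c\,\phi(z)^{1-k}$ times a polynomial in $(z,\xi)$ of degree at most $k-1$. Together with $|G| = m(u)|R-1|$, this gives, for all $k \geq 0$,
\begin{equation} \label{eq:Gder}
|\partial_u^k G| \leq C_k\, M J^k (1+|z|)^k\, m(u)^{1-k}, \qquad \E\, \partial_u^k G = 0.
\end{equation}
The identity is obtained by differentiating $\E G = 0$, which the bound justifies.

An update has the form $U \mapsto U + aG(U,v)$, with $U = U(y,t)$ and $a = a(t)$. For $\gamma \neq 0$, the chain rule gives
\begin{equation} \label{eq:chain}
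\partial^\gamma\{U + aG(U,v)\} = \{1 + a(c-1)\}\,\partial^\gamma U + \eta,
\end{equation}
where $c$ is evaluated at $(U,v)$ and $\eta$ is a finite sum, of a form depending only on $\gamma$, of terms
\begin{equation} \label{eq:terms}
\partial^{\gamma_0} a\ \partial_u^k G(U,v) \prod_{l=1}^k \partial^{\gamma_l} U, \qquad |\gamma_0| \leq |\gamma|, \quad 0 \leq k \leq |\gamma|, \quad 1 \leq |\gamma_1|,\dots,|\gamma_k| < |\gamma|.
\end{equation}
We first deal with the weights and the initial fit.

\begin{lemma} \label{lem:weights}
There is a constant $a_* < 1$ such that, for all $i$, all $t \in \cT$, all $\gamma$ and all $\varepsilon \in (0,1)$,
\[
0 < a_i \leq a_*, \qquad \kappa K(t,T_i) \leq i a_i \leq Ce^{-|t|}, \qquad i|\partial^\gamma a_i| \leq C_{\gamma,\varepsilon} (i a_i)^{1-\varepsilon}.
\]
\end{lemma}

\begin{proof}
Write $K = K(t,T_i)$ and $s_j = (1-\rho_j^2)^{1/2}$. If $\cT$ is bounded, use the first form in \eqref{eq:copula} and put $\ell_j = (t_j - \rho_j T_{ij})/s_j$. If the design is bounded, use the second and put $\ell_j = (T_{ij} - \rho_j t_j)/s_j$. In both cases $K e^{|\ell|^2/2}$ lies between two positive constants, and $|\partial^\gamma K| \leq C(1+|\ell|)^{|\gamma|}K$. Therefore $K \leq Ce^{-|t|}$ and $|\partial^\gamma K| \leq C K^{1-\varepsilon}$ on $\cT$.

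We have $\alpha_i \leq 1/2$ and $1/2 \leq i\alpha_i \leq 2$. As $K$ is bounded, it follows that $a_i \leq K/(1+K) \leq a_* < 1$ and $\kappa K \leq ia_i \leq 4K$. For $j \geq 1$, the $j$th derivative of $K \mapsto \alpha_i K/(1-\alpha_i+\alpha_i K)$ is at most $2\,j!\,\alpha_i$ in absolute value. The chain rule now gives the last bound.
\end{proof}

\begin{lemma} \label{lem:fit}
The default fit satisfies Assumption~\ref{ass:fit}.
\end{lemma}

\begin{proof}
The function $\Phi(y)$ has the required properties by \eqref{eq:mills}. Suppose that $U$ has them, and let $U' = U + aG(U,v)$ be its update at one observation. The observation is fixed, so Lemma~\ref{lem:weights} applies with $\cT = \R^d$, and all derivatives of $a$ are bounded. By \eqref{eq:copula}, $c$ is bounded in $u$ for this fixed $v$. Hence $H \leq Cu$, $1-H \leq C(1-u)$ and $M \leq C$. The tail bound is therefore preserved, as are smoothness and positivity of the density. Equations \eqref{eq:Gder}--\eqref{eq:terms} give $|\partial^\gamma U'| \leq C m(U)^{1-\varepsilon}$ for every $\varepsilon \in (0,1)$, and $m(U') \geq (1-a_*)m(U)$ by concavity of $m$. So $U'$ has all the properties. They are also preserved by finite averages, again by concavity of $m$.
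\end{proof}

The next lemma is the core of the argument. The expected $q$th power of the density multiplier is unbounded in $u$. However, a large multiplier for the density typically comes with nearly the same multiplier for the tail probability. If we divide the $q$th power of the density by the $(q-\beta)$th power of the tail probability, what remains is close to a concave power of a variable with mean one.

\begin{lemma}[Drift inequality] \label{lem:drift}
Fix $q \geq 2$, $\beta \in (0,1)$, $a_* \in (0,1)$ and $j \geq 0$. Put $r = q-\beta$ and $h(u) = u^{-r} + (1-u)^{-r}$. There are $\delta \in (0,1]$ and $C$, depending only on these parameters and $\rho$, with the following property. Let $u \in (0,1)$, $a \in [0,a_*]$, $D \in \R$ and $L \geq 0$, and set
\[
u' = u + aG(u,V), \qquad A = 1 + a(c-1).
\]
If $\eta$ is a function of $V$ with $\E\eta = 0$ and $|\eta| \leq aMJ^j m(u)L$, then
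\begin{equation} \label{eq:drift}
\E\big[|AD+\eta|^q\, h(u')\big] \leq (1+Ca^{1+\delta})\,|D|^q h(u) + Ca^{1+\delta} L^q m(u)^{\beta/2}.
\end{equation}
\end{lemma}

\begin{proof}
By the symmetry $(u,V) \mapsto (1-u,1-V)$ we may assume $u \leq 1/2$, so $z \leq 0$ and $m(u) = u$. Put $B = 1+a(R-1)$ and $\tau = aM$. Then $u' = uB$, and both $A$ and $B$ lie in $[1-a_*,1+\tau]$.

\emph{Step 1: comparing $c$ and $R$.} Let $\zeta = \xi - \rho z$. Since $(z-\rho\xi)/s = sz - \rho\zeta/s$, we have
\[
\frac cR = \frac{\lambda(sz - \rho\zeta/s)}{s\lambda(z)}.
\]
By \eqref{eq:mills}, the numerator differs from the denominator by at most $1+|\zeta|/s$. Using also $|\zeta| \leq |\xi| + |z|$, we obtain
\begin{equation} \label{eq:ratio}
\Big|\frac cR - 1\Big| \leq C\,\frac{1+|\zeta|}{1+|z|}, \qquad \frac cR \leq CJ.
\end{equation}
Let $(Z_0,\xi)$ be standard bivariate Gaussian with correlation $\rho$, so that $\xi = \rho Z_0 + sZ_1$ with $Z_1$ standard Gaussian and independent of $Z_0$. Then $R = \Prob(Z_0 \leq z \mid \xi)/\Prob(Z_0 \leq z)$. Weighting by $R$ is thus the same as conditioning on $Z_0 \leq z$. For $b \geq 0$ and $z \leq 0$,
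\[
\Prob(z - Z_0 > b \mid Z_0 \leq z) = \Phi(z-b)/\Phi(z) \leq e^{-b^2/2}.
\]
Since $\zeta = \rho(Z_0-z) + sZ_1$, a union bound yields
\begin{equation} \label{eq:tilt}
\E\big[R\, 1\{|\zeta| > b\}\big] \leq 3e^{-b^2/8}.
\end{equation}

\emph{Step 2: the term $u^{-r}$ of $h$.} Regard $g(a) = A^qB^{-r}$ as a function of $a \in [0,a_*]$. We claim that
\begin{equation} \label{eq:near}
\E g(a) \leq 1 + Ca^{1+\delta}
\end{equation}
for all sufficiently small $\delta > 0$. As $g'(0) = q(c-1) - r(R-1)$ has mean zero, it suffices to bound the mean of $\Delta = g(a) - 1 - ag'(0)$. With $b_1 = (c-1)/A$ and $b_2 = (R-1)/B$,
\[
g'' = g\,\big\{(qb_1 - rb_2)^2 - qb_1^2 + rb_2^2\big\}, \qquad b_1 - b_2 = \frac{c-R}{AB}.
\]
The quadratic form in braces equals $\beta^2 - \beta < 0$ at $b_1 = b_2 = 1$. By continuity and homogeneity, there is $\varepsilon_0 > 0$ such that it is non-positive whenever $|b_1-b_2| \leq \varepsilon_0|b_2|$. Put $\varepsilon_1 = \varepsilon_0(1-a_*)$ and
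\[
\mathcal{B} = \{|c-R| > \varepsilon_1|R-1|\}.
\]
Outside $\mathcal{B}$, the function $g$ is concave on all of $[0,a_*]$, and so $\Delta \leq 0$.

On $\mathcal{B}$ we use a cruder bound. If $\tau \leq 1$, then $|g''| \leq CM^2$ on $[0,a]$, so $\Delta \leq C\tau^2$. If $\tau > 1$, then $A/B \leq \max(1,c/R) \leq CJ$ gives $g(a) = (A/B)^qB^\beta \leq CJ^q\tau$, while $a|g'(0)| \leq 2q\tau$. In both cases $\Delta \leq CJ^q\tau^{1+\delta}$ for any $\delta \in (0,1]$. It remains to show that
\begin{equation} \label{eq:bad}
\sup_{u \leq 1/2} \E\big[J^qM^{1+\delta}\,1_{\mathcal{B}}\big] < \infty.
\end{equation}
On $\{R \leq 2\}$ we have $M \leq CJ$ by \eqref{eq:ratio}, so this event makes a bounded contribution. On $\mathcal{B} \cap \{R > 2\}$ we have $|c/R-1| > \varepsilon_1/2$, and \eqref{eq:ratio} forces $1+|z| \leq C(1+|\zeta|)$. On this event, therefore,
\[
J \leq C(1+|\zeta|), \qquad M \leq CJR, \qquad R \leq 1/u \leq Ce^{z^2} \leq Ce^{C_1\zeta^2},
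\]
where $C_1$ does not depend on $\delta$. Its contribution is at most $C\,\E[R(1+|\zeta|)^{q+2}e^{C_1\delta\zeta^2}]$. By \eqref{eq:tilt}, this is bounded uniformly in $u$ once $C_1\delta < 1/8$. This proves \eqref{eq:bad} and \eqref{eq:near}. We fix such a $\delta$ with $\delta \leq \beta/(4q)$.

\emph{Step 3: the term $(1-u)^{-r}$ of $h$.} Let $\tilde R = (1-H)/(1-u) \in [0,2]$ and $\tilde g(a) = A^q\{1+a(\tilde R-1)\}^{-r}$. Then $\E\tilde g'(0) = 0$ and $|\tilde g''| \leq CM^q$ on $[0,a_*]$. By \eqref{eq:moments} and $r > q-1$, we get $\E\tilde g(a) \leq 1 + Ca^2u^{-r}$. Now $A^qh(u') = u^{-r}g(a) + (1-u)^{-r}\tilde g(a)$ and $(1-u)^{-r} \leq 2^r$. With \eqref{eq:near}, this gives
\begin{equation} \label{eq:homog}
\E[A^qh(u')] \leq (1+Ca^{1+\delta})\,h(u).
\end{equation}

\emph{Step 4: the perturbation $\eta$.} We have $m(u') \geq (1-a_*)uB/2$. Also $1+\tau \leq CJB$, by \eqref{eq:ratio} and $B \geq \max(1-a_*,aR)$. Hence
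\begin{equation} \label{eq:hbound}
h(u') \leq CJ^q(1+\tau)^{-r}h(u).
\end{equation}
It follows that
\begin{equation} \label{eq:three}
\tau\,|A^{q-1}h(u') - h(u)| + \tau^2A^{q-2}h(u') + \tau^qh(u') \leq CJ^q\min(\tau,\tau^2)\,h(u).
\end{equation}
For $\tau > 1$, this uses \eqref{eq:hbound}, $A \leq 1+\tau$ and $q-r = \beta < 1$. For $\tau \leq 1$, the last two terms are covered by \eqref{eq:hbound}. For the first, note that $|A-1| \leq \tau$ and $|u'-u| \leq \tau u$, and that $|h'| \leq Cu^{-r-1}$ between $u$ and $u'$, where $m \geq (1-a_*)u$.

By Taylor's theorem,
\[
|AD+\eta|^q \leq A^q|D|^q + q|D|^{q-2}D\,A^{q-1}\eta + C\big(A^{q-2}|D|^{q-2}\eta^2 + |\eta|^q\big).
\]
Multiply by $h(u')$ and take expectations. The first term is bounded by \eqref{eq:homog}. In the second we may replace $A^{q-1}h(u')$ by $A^{q-1}h(u') - h(u)$, because $\E\eta = 0$. Now use $|\eta| \leq \tau J^juL$, the bound \eqref{eq:three}, and the estimate
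\[
\E\big[J^{q+jq}\min(\tau,\tau^2)\big] \leq a^{1+\delta}\,\E\big[J^{q+jq}M^{1+\delta}\big] \leq Ca^{1+\delta}u^{-2\delta}
\]
from \eqref{eq:moments}. All terms other than the first then contribute at most
\[
Ca^{1+\delta}h(u)\,u^{-2\delta}\sum_{l \in \{1,2,q\}}|D|^{q-l}(uL)^l \leq Ca^{1+\delta}h(u)\big\{|D|^q + (u^{1-2\delta}L)^q\big\},
\]
by Young's inequality. Finally, $h(u)u^{q-2\delta q} \leq 2u^{\beta-2\delta q} \leq 2u^{\beta/2}$, which proves \eqref{eq:drift}.
\end{proof}

We now apply the drift inequality to derivatives of every order. Write $U_i = P_i(y \mid t)$. Call a non-negative $(\cF_i)$-adapted family $\Lambda_i = \Lambda_i(y,t)$ \emph{tempered} if, for every $q \geq 2$ and $\beta \in (0,1)$, there are $C$ and $\kappa$ such that
\[
\E\big[\Lambda_i^q\, m(U_i)^\beta\big] \leq Ce^{-\kappa|y|} \qquad \text{for all } i \geq n,\ y \in \R,\ t \in \cT.
\]
Sums of tempered families are tempered, and so are products, by the Cauchy--Schwarz inequality. Since $U_i$ is a martingale and $m^\beta$ is concave, $\E\, m(U_i)^\beta \leq m(U_n)^\beta \leq Ce^{-\beta|y|}$. Thus constants are tempered. So is $1+|\Phi^{-1}(U_i)|$, because its $q$th power is at most $Cm(U_i)^{-\beta/2}$.

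\begin{lemma} \label{lem:tempered}
For every $\gamma \neq 0$, the family $|\partial^\gamma U_i|/m(U_i)$ is tempered.
\end{lemma}

\begin{proof}
We use induction on $|\gamma|$, with an empty hypothesis when $|\gamma| = 1$. Fix $q$ and $\beta$, and let $D_i = \partial^\gamma U_i$. Let $A_i$, $M_i$ and $J_i$ denote $A$, $M$ and $J$ at $(a,u,v) = (a_i,U_{i-1},V_i)$. By \eqref{eq:chain}, $D_i = A_iD_{i-1} + \eta_i$. By \eqref{eq:Gder}, \eqref{eq:terms} and the induction hypothesis, $\E[\eta_i \mid \cG_i] = 0$ and
\[
|\eta_i| \leq a_iM_iJ_i^{|\gamma|}\, m(U_{i-1})\,\omega_i\Lambda_{i-1}, \qquad \omega_i = \max_{|\gamma_0| \leq |\gamma|} \frac{|\partial^{\gamma_0}a_i|}{a_i},
\]
for a tempered family $\Lambda$. Apply Lemma~\ref{lem:drift} conditionally on $\cG_i$, with $L = \omega_i\Lambda_{i-1}$. Lemma~\ref{lem:weights} with $\varepsilon = 1/q$ gives $\omega_i^q \leq C/(ia_i)$, so both $a_i^{1+\delta}$ and $a_i^{1+\delta}\omega_i^q$ are at most $Ci^{-1-\delta}$. Hence $E_i = \E[|D_i|^qh(U_i)]$ satisfies
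\[
E_i \leq (1+Ci^{-1-\delta})E_{i-1} + Ci^{-1-\delta}\,\E\big[\Lambda_{i-1}^q m(U_{i-1})^{\beta/2}\big].
\]
The last expectation is at most $Ce^{-\kappa|y|}$. Assumption~\ref{ass:fit} with $\varepsilon = \beta/(2q)$ gives $E_n \leq Cm(U_n)^{\beta/2} \leq Ce^{-\kappa|y|}$. Since $\sum_i i^{-1-\delta} < \infty$, iteration yields $\sup_iE_i \leq Ce^{-\kappa|y|}$. The claim follows from $h \geq m^{\beta-q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
It suffices to treat $q > d+1$. Fix any multi-index $\gamma$, possibly zero. By \eqref{eq:Gder}--\eqref{eq:terms}, $\partial^\gamma(U_i - U_{i-1})$ has conditional mean zero given $\cG_i$. The same equations, Lemma~\ref{lem:tempered} and Lemma~\ref{lem:weights} with $\varepsilon = 1/2$ give
\[
|\partial^\gamma(U_i - U_{i-1})| \leq i^{-1}e^{-|t|/2}\,M_iJ_i^{|\gamma|}\,m(U_{i-1})\,\Lambda_{i-1}
\]
for a tempered family $\Lambda$. By \eqref{eq:moments} with $p = q$ and $\varepsilon = 1/2$,
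\[
\E|\partial^\gamma(U_i - U_{i-1})|^q \leq Ci^{-q}e^{-q|t|/2}\,\E\big[\Lambda_{i-1}^q m(U_{i-1})^{1/2}\big] \leq Ci^{-q}e^{-\kappa(|y|+|t|)}.
\]
Inequality \eqref{eq:bdg} now yields
\[
\E\sup_{i \geq N}|\partial^\gamma(U_i - U_N)|^q \leq CN^{-q/2}e^{-\kappa(|y|+|t|)}.
\]
Apply \eqref{eq:sobolev} to $(1+y^2)^{k/2}\partial^\gamma(U_i - U_N)$ for each $|\gamma| \leq k$, move the supremum over $i$ inside the integral, and take expectations. The exponential factor absorbs the polynomial weight, so
\begin{equation} \label{eq:cauchy}
\E\sup_{i \geq N}\|P_i - P_N\|_{k,\cT}^q \leq CN^{-q/2}.
\end{equation}
The variables $\sup_{i,j \geq N}\|P_i - P_j\|_{k,\cT}$ decrease in $N$ and tend to zero in $L^q$, hence almost surely. Taking all $k$ and a sequence of cubes that exhausts $\R^d$, we obtain a smooth limit $P_\infty$ outside one null set. For each $t$, it is a uniform limit of distribution functions, and so is itself a distribution function. The bound \eqref{eq:condrate} follows from \eqref{eq:cauchy} and the triangle inequality.
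\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix a path on which $Q_i \to Q_\infty$ weakly and the convergence in (a) holds. If the conclusion failed, there would be a subsequence and points $x_i \to x$ along which $\int|f_i(y,x_i) - f_\infty(y,x_i)|\,\dd y$ stays away from zero. By Skorokhod's representation theorem, an auxiliary probability space carries variables $\tilde W_i \sim Q_i$ and $\tilde W \sim Q_\infty$ with $\tilde W_i \to \tilde W$ almost surely. Since $p_i \to p_\infty$ locally uniformly and $p_\infty$ is continuous, both $p_i(\cdot \mid x_i,\tilde W_i)$ and $p_\infty(\cdot \mid x_i,\tilde W)$ converge pointwise to the probability density $p_\infty(\cdot \mid x,\tilde W)$. By Scheff\'e's lemma, their $L_1$ distance tends to zero. This distance is at most two, so its expectation on the auxiliary space also tends to zero. That expectation bounds $\int|f_i(y,x_i) - f_\infty(y,x_i)|\,\dd y$, a contradiction.
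\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $w^1,\dots,w^{n_0}$ be the distinct observed covariate values. Write $\pi_{ij} = Q_i(\{w^j\})$ and $p_{ij}(y,x) = p_i(y \mid x,w^j)$, so that $f_i = \sum_j\pi_{ij}p_{ij}$. Each $(\pi_{ij})_i$ is a bounded martingale with increments at most $1/i$, and $\pi_{ij}$ is $\cG_i$-measurable. Therefore
\[
\E[f_i \mid \cG_i] = \sum_j\pi_{ij}\,p_{i-1,j}, \qquad \E[f_i \mid \cF_{i-1}] = f_{i-1}.
\]

For the upper bound, use
\[
\|f_i - f_\infty\|_k \leq \sum_j\|p_{ij} - p_{\infty j}\|_k + \sum_j|\pi_{ij} - \pi_{\infty j}|\,\|p_{\infty j}\|_k.
\]
The first sum is controlled by \eqref{eq:condrate} with $k+1$ and $\cT = \R^d$. Assumption~\ref{ass:fit} gives $\|p_{nj}\|_k < \infty$, so $\|p_{\infty j}\|_k$ has all moments by \eqref{eq:condrate}. By \eqref{eq:bdg}, $\sup_{i \geq N}|\pi_{ij} - \pi_{\infty j}|$ has $L^{2q}$ norm at most $CN^{-1/2}$. The Cauchy--Schwarz inequality completes the proof of \eqref{eq:rate}.

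For the lower bound, set $c_\rho(0,v) = c_\rho(1,v) = 0$. By \eqref{eq:copula}, this makes $c_\rho(\cdot,v)$ continuous on $[0,1]$ for each $v \in (0,1)$. For a probability vector $\theta$ and $u \in [0,1]^{n_0}$, let
\[
\chi(\theta,u) = \int_0^1\Big\{\sum_j\theta_jc_\rho(u_j,v) - 1\Big\}^2\dd v.
\]
The integrand tends to one as $v \to 0$, so $\chi > 0$. By Fatou's lemma, $\chi$ is lower semicontinuous on its compact domain. Hence $\chi \geq \chi_*$ for some constant $\chi_* > 0$.

Now let $(y,x)$ range over a bounded set. Put $u_j = P_{i-1}(y \mid x,w^j)$ and $b_j = \pi_{ij}\,a_i(x,w^j)\,p_{i-1,j}(y,x)$, which are $\cG_i$-measurable. Then
\[
f_i - \E[f_i \mid \cG_i] = \sum_jb_j\{c_\rho(u_j,V_i) - 1\}, \qquad \operatorname{Var}(f_i \mid \cG_i) \geq \chi_*\Big(\sum_jb_j\Big)^2.
\]
The kernel $K$ is positive and continuous, and its arguments here are bounded. Lemma~\ref{lem:weights} thus gives $a_i(x,w^j) \geq \kappa/i$, and so $\E\sum_jb_j \geq \kappa f_n(y,x)/i$. Since $f_n$ is positive and continuous, Jensen's inequality yields
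\[
\E(f_i - f_{i-1})^2 \geq \E\operatorname{Var}(f_i \mid \cG_i) \geq \kappa/i^2.
\]
By orthogonality of martingale increments, $S = f_N(y,x) - f_\infty(y,x)$ satisfies $\E S^2 \geq \kappa/N$. By \eqref{eq:rate}, $\E S^4 \leq C/N^2$. H\"older's inequality gives $\E|S| \geq (\E S^2)^{3/2}(\E S^4)^{-1/2} \geq \kappa N^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}} \label{app:general}

\paragraph{Setup.} Both parts use the Vitali--Hahn--Saks theorem \citep[Section III.7]{dunford} in the following form. Suppose that probability measures $\nu_k$ are absolutely continuous with respect to a finite measure $\nu$, and that $\nu_k(S)$ converges for every measurable $S$. Then the limit is a probability measure, and $\sup_k\nu_k(S) \to 0$ as $\nu(S) \to 0$.

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Fix $x$ and $j \geq n$, and consider the probability measure $\Prob(\dd\omega)Q_j(\omega,\dd w)$ on pairs of a path $\omega$ and a covariate value. Under this measure, $(P_i(y \mid x,w))_{i \geq j}$ is a bounded martingale for the filtration generated by $\cF_i$ and $w$. This follows from Fubini's theorem, because $Q_j$ depends only on the first $j$ observations and the martingale identity holds for every history and every $w$. These martingales converge almost surely for all rational $y$. Their limits are monotone in $y$ and have the same means as $P_j(y \mid x,w)$, which tend to zero and one as $y \to -\infty$ and $y \to \infty$. Hence $P_i(\cdot \mid x,w)$ almost surely converges weakly to a distribution function.

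Define $P_\infty(\cdot \mid x,w)$ as this weak limit wherever it exists, and as $\Phi$ elsewhere. This is jointly measurable in $(\omega,w)$. Since $j$ was arbitrary, on almost every path the convergence holds for $\bar Q$-almost every $w$, where $\bar Q = \sum_{j \geq n}2^{-j}Q_j$. Fix such a path on which $Q_i$ also converges setwise, and call the limit $Q_\infty$. By the Vitali--Hahn--Saks theorem, $Q_\infty$ is a probability measure and the $Q_i$ are uniformly absolutely continuous with respect to $\bar Q$.

For a bounded continuous function $\psi$, put $\psi_i(w) = \int\psi(y)P_i(\dd y \mid x,w)$. These functions are uniformly bounded and converge to $\psi_\infty$ almost everywhere under $\bar Q$. Egorov's theorem and uniform absolute continuity give $\int|\psi_i - \psi_\infty|\,\dd Q_i \to 0$. Setwise convergence gives $\int\psi_\infty\,\dd Q_i \to \int\psi_\infty\,\dd Q_\infty$. Thus $F_i(\cdot,x)$ converges weakly to $\int P_\infty(\cdot \mid x,w)Q_\infty(\dd w)$.
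\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Under \eqref{eq:mixture}, $F_i(\cdot,x)$ does not depend on $x$, and it converges weakly exactly when $\theta_i = \int g_i\,\dd Q_i$ converges. We assume that $\theta_i$ converges almost surely for every martingale outcome rule of this form, and deduce almost sure setwise convergence.

The law of $\omega = (T_{n+1},T_{n+2},\dots)$ does not depend on the outcome rule. We work on its sequence space $\Omega$, with natural filtration $(\mathcal{H}_i)$. Let $S \subseteq \Omega \times \R^{d-1}$ be measurable, with sections $S_\omega$. Define $g_i(w)$ as the probability that $(\omega',w) \in S$, where $\omega'$ agrees with $\omega$ up to step $i$ and is continued by the design rule. This satisfies the martingale identity for every history and every $w$. By Fubini's theorem, $\theta_i = \E[Q_i(S_\omega) \mid \mathcal{H}_i]$. Let $\sigma_k \to \infty$ be stopping times, each of them bounded. Our assumption and bounded convergence show that
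\begin{equation} \label{eq:campbell}
\nu_k(S) := \E\,Q_{\sigma_k}(S_\omega) = \E\,\theta_{\sigma_k} \quad \text{converges for every measurable } S.
\end{equation}

Let $\mathcal{A}$ be a countable algebra generating the Borel sets of $\R^{d-1}$. For $i,j \geq n$, put
\[
\Sigma_j = Q_n + \dots + Q_j, \qquad r_{ij} = \sup_{A \in \mathcal{A}}\{Q_i(A) - j\Sigma_j(A)\}, \qquad r_j = \sup_i r_{ij}.
\]
By approximation, the supremum defining $r_{ij}$ is unchanged if taken over all Borel sets. It is zero for $i \leq j$ and $\mathcal{H}_i$-measurable for $i > j$. The sequence $r_j$ decreases to a limit $r_\infty \geq 0$, and we claim that $r_\infty = 0$ almost surely.

If not, choose $\varepsilon > 0$ with $\Prob(r_\infty > \varepsilon) > \varepsilon$. There are then integers $j_1 < j_2 < \cdots$ such that
\[
\Prob\Big(\max_{j_k < i \leq j_{k+1}}r_{ij_k} > \varepsilon\Big) > \varepsilon \qquad \text{for all } k.
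\]
Let $\sigma_k$ be the first $i \in (j_k,j_{k+1}]$ with $r_{ij_k} > \varepsilon$, or $j_{k+1}$ if there is none. Define a measurable set $S^k$ as follows. Its section at $\omega$ is the first $A$, in a fixed enumeration of $\mathcal{A}$, with $Q_{\sigma_k}(A) - j_k\Sigma_{j_k}(A) > \varepsilon$, and is empty if there is no such $A$. Then $\nu_k(S^k) \geq \varepsilon^2$ and $\Sigma_{j_k}(S^k_\omega) \leq 1/j_k$. For $l < k$ we have $\sigma_l \leq j_k$, and so $\nu_l(S^k) \leq 1/j_k$. The measure $\nu = \sum_{l \geq 1}2^{-l}\nu_l$ therefore satisfies
\[
\nu(S^k) \leq 1/j_k + 2^{1-k} \longrightarrow 0, \qquad \text{while } \nu_k(S^k) \geq \varepsilon^2.
\]
In view of \eqref{eq:campbell}, this contradicts the Vitali--Hahn--Saks theorem and proves the claim.

Taking $S = \Omega \times A$ gives $\theta_i = Q_i(A)$. So, on almost every path, $r_j \to 0$ and $Q_i(A)$ converges for all $A \in \mathcal{A}$. On such a path, take any Borel set $A$ and any $\varepsilon > 0$. Choose $j$ with $r_j < \varepsilon$, and then $A' \in \mathcal{A}$ with $j\Sigma_j(A \triangle A') < \varepsilon$. It follows that $\sup_iQ_i(A \triangle A') \leq 2\varepsilon$. Since $Q_i(A')$ converges and $\varepsilon$ is arbitrary, $Q_i(A)$ converges.
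\end{proof}

\subsection{Proof of Corollary~\ref{cor:iv}} \label{app:iv}

\begin{proof}
The frequencies of the observed cells of $(X,Z)$ converge almost surely to a Dirichlet vector whose parameters are the cell counts \citep{blackwell}. By \eqref{eq:bdg}, their error at step $N$ is $O_P(N^{-1/2})$. The limits $e_\infty(0)$ and $e_\infty(1)$ are independent, by the representation of a Dirichlet vector through independent gamma variables. Each $e_\infty(j)$ has a beta density if $0 < e_n(j) < 1$, and equals $e_n(j)$ otherwise. Hence $e_\infty(1) \neq e_\infty(0)$ almost surely.

The coefficients of the conditional densities in $f_N^{CP}$ are thus smooth functions of the cell frequencies in a neighbourhood of their limit. They are defined for all large $N$ and converge almost surely, with error $O_P(N^{-1/2})$. The design is bounded, so Theorem~\ref{thm:main}(a) gives the same convergence and rate for the four conditional densities in each of the stated norms. The norms of their limits are finite by Assumption~\ref{ass:fit} and \eqref{eq:condrate}. The result follows from the triangle inequality.
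\end{proof}

\end{document}
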